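# The Number of Measurements Needed to Locate Targets in Arbitrary Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many linear measurements are needed to locate $k$ point targets to resolution $1/N$ when each measurement also collects clutter from the region it illuminates. The clutter may be any homogeneous noise that is independent on disjoint sets. It need not be Gaussian, or even have a mean. We show that the minimax number of measurements is governed by one function, the normalized truncated second moment $\Psi$ of the clutter. For targets of magnitude at least one, failure probability $\eta$, and $k\ln\ln N\lesssim\Psi(1)\le N$, the optimal adaptive and non-adaptive numbers are, up to absolute constants,

$$\inf_{r\ge1}\Psi(e^{-r})\Big(1+\frac{\ln(k/\eta)}{r}\Big)\qquad\text{and}\qquad\inf_{r\ge1}\Psi(e^{-r})\Big(\ln\frac k\eta+\frac{\ln N}{r}\Big).$$

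One adaptive strategy, which is given no clutter model, attains the first bound for every $\Psi$. For boundedly many targets we also determine the additional cost of resolution. It is of order $\ln\ln N$ in Gaussian clutter, but $\log^*N$ in K-distributed clutter. The known conclusions about when adaptivity helps are reversed in sufficiently spiky clutter.

## 1 Introduction

In this paper we consider the search for a few point targets by a sensor whose noise depends on where it looks. A wide radar beam covers many possible positions, but it also collects the echoes of every wave, rock and raindrop in the beam. Iwen and Tewfik [1] modeled this clutter as a random field that is added to the signal before measurement. They asked for the least number of measurements that recovers the targets, and for the amount saved by choosing measurements adaptively. Their model leaves the clutter law open. This matters, since real clutter is often far from Gaussian [2].

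More specifically, the signal is $f=\sum_jC_j\delta_{x_j}$, a sum of at most $k$ spikes. The positions $x_j\in[0,1)$ are more than $1/N$ apart. The amplitudes are unknown reals with $|C_j|\ge C_{\min}$, and we choose units so that $C_{\min}=1$. The $t^{\rm th}$ measurement uses a bounded Borel test function $a_t$ and returns

$$y_t=\sum_jC_j\,a_t(x_j)+\int_0^1a_t\,d\mathcal P_t.\tag{1}$$

The $\mathcal P_t$ are independent copies of a Lévy process $\mathcal P$. Up to stochastic continuity, this says exactly that disjoint sets of equal length carry i.i.d. clutter. An output is *correct* if it consists of one point within $1/(2N)$ of each spike and nothing else. Strategies may be randomized. A strategy is *non-adaptive* if it selects all of its test functions before seeing any data.

Let $\lambda$ be the clutter variance, when it is finite. It was shown in [1] that $O(\lambda\ln^2(k\ln N))$ adaptive measurements suffice if $\lambda\gtrsim k\ln^3N$, whereas non-adaptive Gaussian ensembles need $\Omega(\lambda\ln(N/k))$ in Gaussian clutter. Later work concentrated on Gaussian noise. Arias-Castro, Candès and Davenport [3] proved an adaptive lower bound of order $\lambda$. Castro [4] raised it by a factor $\ln k$ when the expected number of errors is controlled, and Malloy and Nowak [5] gave a matching strategy for nonnegative signals.

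In the related problem of stable sparse recovery, Indyk, Price and Woodruff [6] used $O(k\ln\ln N)$ adaptive measurements, and Price and Woodruff [7] showed that $\Omega(\ln\ln N)$ are necessary. Bounds for $\ell_p$ tails, with logarithmic gaps, appear in [7], [8]. Search by set queries through a size-dependent channel is studied in [9], [10]. To our knowledge, no bounds for Equation 1 that are tight up to constants were known for any standard non-Gaussian clutter law.

We treat all clutter laws at once. The *profile* of an infinitely divisible variable with Gaussian variance $\sigma^2$ and Lévy measure $\nu$ is the classical function (see, e.g., [11])

$$\Psi(u)=\frac{\sigma^2}{u^2}+\int\min\Big(1,\frac{z^2}{u^2}\Big)\,\nu(dz),\qquad u>0.$$

We extend it to $u=0$ and $u=\infty$ by limits, and write $\Psi_{\mathcal P}$ for the profile of the clutter on $[0,1]$. Roughly, a beam of width $1/\Psi_{\mathcal P}(u)$ sees clutter of size $u$. For each profile $\Psi$ we study the class of all laws with $\Psi_{\mathcal P}\le\Psi$. The finite variance class of [1] is the case $\Psi(u)=\lambda/u^2$.

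Section 2 states the results. Section 3 shows how to calibrate the clutter and locate an isolated spike. Section 4 gives the strategies for many spikes, and Section 5 concludes. The lower bounds are proved in Appendix A.

## 2 Results and Discussion

Fix a profile $\Psi$ and a failure probability $\eta$. Put

$$\psi(r)=\Psi(e^{-r}),\qquad\lambda=\Psi(1),\qquad L=\ln(k/\eta).$$

We assume throughout that

$$0<\eta\le1/100,\qquad4k\le N,\qquad1\le k\le\lambda\le N.$$

The last condition says that clutter is the main obstacle, but does not hide a spike within a single resolution cell. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

The function $\Psi$ is continuous and nonincreasing, while $u^2\Psi(u)$ is nondecreasing. Hence

$$\psi(r)\le\psi(r+s)\le e^{2s}\psi(r)\qquad(s\ge0).\tag{2}$$

Define

$$A=\inf_{r\ge1}\psi(r)\Big(1+\frac Lr\Big),\qquad B=\inf_{r\ge1}\psi(r)\Big(L+\frac{\ln N}r\Big).$$

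Next let $R(u)=\sup\{r:\psi(r)\le\lambda e^{4u}\}\in[2u,\infty]$. Set $u_0=1$ and $u_{j+1}=R(u_j)$, and let $T$ be the least $j$ with $u_j\ge\ln N$. Then $T\le\lceil\log_2\ln N\rceil$.

Consider strategies that are correct with probability at least $1-\eta$ for every signal and every law with $\Psi_{\mathcal P}\le\Psi$. Let $m_{\rm na}$ be the least number of measurements of such a non-adaptive strategy. Let $m_{\rm ad}$ be the least worst-case expected number for an adaptive one. For fixed $\eta$, Markov's inequality converts an expected budget into a deterministic budget of the same order.

**Theorem 1.** *For every profile, $m_{\rm na}\asymp B$.*

**Theorem 2.** *For every profile, $A+T\lesssim m_{\rm ad}\lesssim A+kT$. In particular, $m_{\rm ad}\asymp A+T$ whenever $k=O(1)$ or $\lambda\ge k\ln\ln N$. The upper bound is attained by a single strategy that depends only on $k$, $N$ and $\eta$.*

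The upper bounds are proved in Section 4. The lower bounds follow from a result about individual laws in the *compound-Gaussian* family, the standard model of radar clutter [2]. Such a law is given by $\sigma^2\ge0$ and a measure $\mu$ on $(0,\infty)$ with $\int\min(1,v)\,d\mu<\infty$. Each measurement sees a fresh Poisson process of scatterers $(s_i,v_i)$, with positions $s_i\in[0,1]$, powers $v_i$, and intensity $ds\,\mu(dv)$. Given the scatterers, the clutter term for a test function $a$ is $\mathcal N(0,V)$, where

$$V=\sigma^2\int a^2+\sum_ia(s_i)^2v_i.\tag{3}$$

Put

$$\Phi(u)=\frac{\sigma^2}{u^2}+\int\min\Big(1,\frac v{u^2}\Big)\mu(dv),\qquad\lambda_0=\sigma^2+\int_{(0,1]}v\,\mu(dv).$$

The profile of this law lies between $\Phi/2$ and $\Phi$, because $\mathbb E\min(1,G^2)>1/2$ for a standard normal $G$.

**Theorem 3.** *Suppose the clutter has a known compound-Gaussian law with $\Phi\ge\Psi/2$, and all amplitudes are known to equal $1$. Every adaptive strategy with failure probability at most $\eta$ has worst-case expected number of measurements*

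$$m\gtrsim\lambda+T+\min(A,\ \lambda_0L),$$

*and every non-adaptive one has*

$$m\gtrsim\lambda L+\min\big(B,\ \lambda_0\ln(N/\eta)\big).$$

*Proof:* See Appendix A. □

To deduce the lower bounds of Theorems 1 and 2, let $\Psi$ come from $(\sigma^2,\nu)$. Take Gaussian variance $\sigma^2/2$, and let $\mu$ be half the image of $\nu$ under $z\mapsto z^2$, plus an atom of mass $\lambda/2$ at $1$. Then $\Phi(u)=\frac12\Psi(u)+\frac\lambda2\min(1,u^{-2})$ lies between $\Psi/2$ and $\Psi$, so this law belongs to the class. It has $\lambda_0\ge\lambda/2$. Taking $r=1$ shows that $A\lesssim\lambda L$ and $B\lesssim\lambda\ln(N/\eta)$. Theorem 3 therefore gives $A+T$ and $B$.

The table lists the orders for four standard laws. In every row, Theorem 3 gives the lower bounds $B$ and $A+T$ for the law itself, even when it is known. Constants in the stable row depend on $\alpha$, and the entry $\log^*N$ is for fixed $\ell$.

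| Clutter | $\psi(r)$ | $B$ | $A$ | $T$ |
|---|---|---|---|---|
| Gaussian | $\lambda e^{2r}$ | $\lambda\ln(N/\eta)$ | $\lambda L$ | $\ln\ln N$ |
| Symmetric $\alpha$-stable, $0<\alpha<2$ | $\lambda e^{\alpha r}$ | $\lambda\ln(N/\eta)$ | $\lambda L$ | $\ln\ln N$ |
| K-distributed: $\mu(dv)=\kappa v^{-1}\exp(-ve^{-\ell})\,dv$, $\ell\ge1$ | $\kappa(\ell+r)$ | $\kappa(\ell L+\ln N)$ | $\kappa(\ell+L)$ | $\log^*N$ |
| Discrete scatterers: $\mu$ finite on $[1,\infty)$ | $\lambda$ | $\lambda L$ | $\lambda$ | $1$ |

In order to compare Theorems 1 and 2, fix $\eta$ and suppose $\lambda\ge k\ln\ln N$. In Gaussian clutter, adaptivity saves a factor $\ln N$ for one target and only a constant for $k=\sqrt N$. Among discrete scatterers the reverse holds: it saves a constant for one target and a factor $\ln N$ for $k=\sqrt N$. Thus the factor $\ln k$ of [4], [5] is not intrinsic to adaptive search. It is present in full exactly when $\psi(r)\gtrsim\lambda r$ on $[1,L]$. For one target in K-distributed clutter of constant strength, adaptivity reduces $\ln N$ measurements to $\log^*N$.

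Intuitively, $\psi(r)$ narrow beams cover the search area, and a typical look through one of them is accurate to $e^{-r}$. Such a look is worth $r$ nats, but any look may be spoiled by a strong scatterer. An adaptive strategy needs $L$ nats to declare a beam empty, and it simply repeats spoiled looks. A non-adaptive strategy needs $\ln N$ nats per beam. It must also schedule $L$ looks everywhere, so that no spike has all of its looks spoiled. The lower bounds show that no other shaping of the beams does better.

## 3 Targeting an Isolated Spike

### 3.1 Cells and Their Clutter

**Lemma 1.** *There is an absolute constant $K_0$ such that every symmetric infinitely divisible $\zeta$ with profile $\Theta$ satisfies*

$$\mathbb P[|\zeta|>u]\le\Theta(u),\qquad\mathbb P[|\zeta|\le u]\le K_0\,\Theta(u)^{-1/2}.$$

*Consequently $\mathbb P[\Theta(|\zeta|)>t]\le K_0t^{-1/2}$ for all $t>0$.*

*Proof:* For the first bound, take a union bound over jumps larger than $u$ and apply Chebyshev's inequality to the rest. The second is the Le Cam–Esseen concentration inequality [12, Chapter III]. For the third, apply the second at a $u$ with $\Theta(u)=t$. If there is no such $u$, the event is empty. □

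Divide $[0,1)$ into $M\ge N$ equal half-open *cells*, and call a cell *occupied* if it contains a spike. A *weighting* assigns $\omega_i\in[-1,1]$ to each cell $i$ in a set $\mathcal I$. Its test function equals $\omega_i$ on the left half of cell $i$, equals $-\omega_i$ on the right half, and vanishes elsewhere. As in the left/right comparisons of [1], this cancels any drift. The measurement is

$$y=\sum_{i\in\mathcal I}\omega_i(g_i+\xi_i).$$

Here the $g_i$ are fixed, with $|g_i|\ge1$ on occupied cells and $g_i=0$ on the others. The $\xi_i$ are i.i.d. and symmetric, with profile $\Psi_{\mathcal P}/M$. Write $\psi_{\mathcal P}(r)=\Psi_{\mathcal P}(e^{-r})$. By Lemma 1,

$$\mathbb P\Big[\Big|\sum_{i\in\mathcal I}\omega_i\xi_i\Big|>e^{-r}\Big]\le\frac{|\mathcal I|}M\,\psi_{\mathcal P}(r).\tag{4}$$

### 3.2 Calibration

For $0<s\le1$, measure the indicator of $[0,s/2)$ twice and subtract. The spikes cancel, leaving a symmetric variable $Y_s$ with profile $s\Psi_{\mathcal P}$. We use fresh copies of these variables to tune the search.

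Let $K_1=\lceil16K_0^2\rceil$ and $M_0=\lceil10^4Ne^L\rceil$. Fix an absolute constant $d_0\ge24$ such that $e^{d_0}$ is an integer and

$$(K_0+2)\sum_{j\ge0}\exp\big(-(9/8)^jd_0/8\big)\le1/100.\tag{5}$$

> **Algorithm 1** CALIBRATE
>
> 1. For $i=1,2,\dots$, let $\epsilon_i$ be the median of $40i+1$ copies of $|Y_{1/(k2^i)}|$, and let $r_i=\min(L,-\ln\epsilon_i)$. The *price* of $i$ is $k2^iL/r_i$ if $r_i\ge4$, and $\infty$ otherwise. Stop once $k2^i$ is at least the smallest price seen.
> 2. For the cheapest $i$, set $r=r_i$ and $\bar\lambda=K_1k2^i$.
> 3. For $j=0,1,\dots$, take $s=e^{-d_j/4}/\bar\lambda$, and set $\rho_j=\max(d_j/4,\,-\ln|Y_s|)\le\infty$ and $d_{j+1}=d_j+\rho_j/2$. Stop at the first index $J$ with $d_J\ge d_0+\ln M_0$.

Call the calibration *valid* if $\psi_{\mathcal P}(r)\le\bar\lambda$ and $\psi_{\mathcal P}(\rho_j)\le\bar\lambda e^{d_j/2}$ for all $j<J$.

**Lemma 2.** *The calibration is valid with probability at least $0.98$. It uses $O(\bar\lambda L/r+J)$ measurements, and $\mathbb E[\bar\lambda L/r+kJ]\lesssim A+kT$.*

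*Proof:* By Lemma 1, each copy at stage $i$ has $\Psi_{\mathcal P}(|Y|)\le K_1k2^i$ with probability at least $3/4$. By Hoeffding's inequality the median violates this with probability at most $e^{-5i}$. Hence $\psi_{\mathcal P}(r)\le\bar\lambda$ with probability at least $0.99$. In that case Equation 2 gives $\psi_{\mathcal P}(d_j/4)\le\bar\lambda e^{d_j/2}$. In line 3, Lemma 1 gives $\Psi_{\mathcal P}(|Y_s|)\le\bar\lambda e^{d_j/2}$ except with conditional probability $K_0e^{-d_j/8}$. Since $d_{j+1}\ge\frac98d_j$, validity follows from Equation 5.

By Equation 2 there is an $r_*\in[4,L]$ with $\psi(r_*)L/r_*\lesssim A$. Let $i_*$ be the least $i$ with $k2^i\ge4\psi(r_*)$. For each $i\ge i_*$, Lemma 1 and Hoeffding's inequality give $r_i\ge r_*$ except with probability $e^{-5i}$. The price of $i$ is at least $k2^i$, so line 1 finds the cheapest of all indices. The expected price is therefore at most

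$$k2^{i_*}\frac L{r_*}\sum_{l\ge0}2^le^{-5l}\lesssim A.$$

If line 1 stops at $i$, it has used $O(i^2)$ measurements, and the chosen price is at least $2^{i-1}$. This gives the measurement count.

It remains to bound $J$. The $d_j$ grow geometrically, so after $O(\psi(r_*)/k)$ steps we have $ke^{d_j/16}\ge\psi(r_*)\ge\lambda$. From then on $R(d_j/64)\ge r_*$, and

$$s\,\psi\big(R(d_j/64)\big)\le k^{-1}e^{-d_j/4}\,\lambda e^{d_j/16}\le1/2.$$

Thus each further step has $\rho_j\ge R(d_j/64)$ with conditional probability at least $1/2$. It follows that $O(L/r_*)$ further steps, in expectation, give $d_j\ge L$. It also follows that passing from $d_j\ge u$ to $d_j\ge R(u)$ takes $O(1)$ expected steps: first reach $64u$, then $R(u)/2$, then $R(u)$. Hence $O(T)$ expected steps give $d_j\ge\ln N$. Since $d_0+\ln M_0\lesssim L+\ln N$, we conclude that

$$k\,\mathbb EJ\lesssim\psi(r_*)+kL/r_*+kT\lesssim A+kT.\qquad\square$$

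### 3.3 Locating the Spike

Set $n=e^{d_0}\bar\lambda$ and use $M=nM_0$ cells. The next procedure reads a position from the ratio of two measurements. This idea is from [6]. Here the rate of shrinking is set by the calibration.

> **Algorithm 2** ZOOM$(\mathcal I)$
>
> For $j=0,\dots,J-1$, as long as $\mathcal I$ has $b\ge2$ cells:
>
> 1. Number the cells $1,\dots,b$. Measure $y$ with weights $\omega_i=1$ and $y'$ with weights $\omega_i=i/b$.
> 2. Keep the cells with $|i/b-y'/y|\le4e^{-\rho_j}$. Keep none if $y=0$.
>
> Return the remaining cell, if there is one.

**Lemma 3.** *Suppose $|\mathcal I|\le M_0$. Algorithm 2 uses at most $2J$ measurements and leaves at most one cell. If the calibration is valid and exactly one cell of $\mathcal I$ is occupied, it returns that cell with probability at least $0.99$.*

*Proof:* Step $j$ keeps at most $\max(1,16e^{-\rho_j}b)$ cells, and $16e^{-\rho_j}\le e^{-\rho_j/2}$ because $\rho_j\ge6$. So at most $\max(1,M_0e^{d_0-d_j})$ cells remain after $j$ steps. This proves the first claim. It also shows that $b/M\le e^{-d_j}/\bar\lambda$ whenever step $j$ is performed.

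By Equation 4 and validity, both clutter terms at step $j$ are at most $\epsilon=e^{-\rho_j}$ in size, except with probability $2e^{-d_j/2}$. The occupied cell then has $|i/b-y'/y|\le2\epsilon/(1-\epsilon)\le4\epsilon$, and it is kept. Equation 5 finishes the proof. □

## 4 Targeting Multiple Spikes

### 4.1 Clearing Empty Regions

A *probe* of $\mathcal I$ is a measurement with fresh independent weights, uniform on $[-1,1]$. It is *quiet* if $|y|\le e^{-r}$ and *loud* otherwise. A quiet probe is strong evidence of emptiness whatever the clutter law may be. It is a noisy analogue of the zero measurements used in [13].

Let $q=\lceil6L/r\rceil$. To *screen* $\mathcal I$, probe it up to $\lceil8qn/k\rceil$ times. Stop and *clear* $\mathcal I$ if the quiet probes ever outnumber the loud ones by $q$. Otherwise $\mathcal I$ *survives*. We call a set occupied if one of its cells is.

**Lemma 4.** *For any calibration, an occupied set is cleared with probability at most $e^{-3L}$. For a valid calibration, an unoccupied set of at most $M_0$ cells uses at most $2q$ probes in expectation, and survives with probability at most $k/(4n)$.*

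*Proof:* Let cell $i$ be occupied. Then $|g_i+\xi_i|\ge1/2$ except with probability $4\lambda/M\le e^{-r}$. Conditioning on everything but $\omega_i$ shows that a probe is quiet with probability $p\le3e^{-r}$. By the gambler's ruin formula and $r\ge4$, the set is cleared with probability at most

$$\big(p/(1-p)\big)^q\le e^{-rq/2}\le e^{-3L}.$$

For the unoccupied set, Equation 4 shows that a probe is loud with probability at most $1/4$. The lead of the quiet probes therefore reaches $q$ in expected time at most $2q$. Markov's inequality gives the last claim. □

We separate spikes by random splitting, as in the tree protocol of [14].

> **Algorithm 3** ONE ATTEMPT
>
> 1. Run Algorithm 1. Divide the cells into $n$ blocks of $M_0$ cells, and place the blocks on a stack.
> 2. Remove a set $\mathcal I$ from the stack and screen it. If it survives:
>    - Run ZOOM on a copy of $\mathcal I$. If a cell is returned, measure that cell alone with weight $1$. If $|y|>1/2$, report its midpoint and delete it from $\mathcal I$.
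>    - Split $\mathcal I$ into two sets, using an independent fair coin for each cell. Place both on the stack.
> 3. Repeat line 2 until the stack is empty. *Give up* rather than exceed $1000nq$ probes or $100k$ surviving sets.

The full strategy makes independent attempts until one does not give up, and outputs the points reported in that attempt. It makes no use of $\Psi$.

### 4.2 Bounding the Required Measurements

*Proof of the upper bound in Theorem 2:* We first bound the error, for any calibration. A completed attempt is correct unless it clears an occupied set or reports an unoccupied cell. An attempt screens at most $201k$ occupied sets and tests at most $100k$ single cells. By Lemma 4 and Equation 4, it errs with probability at most

$$201ke^{-3L}+100k\cdot4\lambda/M\le\eta/10.$$

Now assume a valid calibration, and imagine running the attempt without giving up. Assign each cell its infinite coin sequence in advance. In a block with $k'$ spikes, the expected number of sets at depth $d$ holding two or more spikes is at most $\min(2^d,k'^22^{-d})$. The sum over $d$ is at most $4k'$. By Lemma 3, a set holding exactly one spike is the last set to hold it with probability more than $1/2$. So the expected number of occupied sets is at most $6k$.

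An unoccupied set has at most $1/2$ a child in expectation, by Lemma 4. The expected number of unoccupied sets is therefore at most $2(n+12k)\le26n$. Hence the expected number of survivors is at most $6k+6.5k$, and the expected number of probes is at most $54nq+52nq$. By Markov's inequality, the attempt gives up with probability at most $1/4$.

By Lemma 2, each attempt thus completes with probability more than $1/2$. The expected number of attempts is at most $2$, and the total error probability is less than $\eta$. An attempt costs $O(\bar\lambda L/r+kJ)$ measurements. Lemma 2 and Wald's identity finish the proof. □

### 4.3 Non-adaptive Measurements

We use hashing and voting, as in [15], with a test that an unoccupied cell passes with probability only $O(e^{-r})$.

*Proof of the upper bound in Theorem 1:* By Equation 2 we may choose $r\ge9$ with $\psi(r)(L+(\ln N)/r)\lesssim B$. For this proof, set

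$$\epsilon=e^{-r},\qquad M=\lceil Ne^{3r}\rceil,\qquad n=\lceil100\psi(r)\rceil,\qquad Q=\lceil8L+4(\ln M)/r\rceil.$$

Note that $\psi(r)/M\le\epsilon$.

In each of $Q$ independent rounds, give every cell $i$ an independent uniform bucket among $n$, and an independent uniform unit vector $\mathbf e_i\in\mathbb R^2$. Measure each bucket twice, using the two coordinates of the $\mathbf e_i$ as weights. This gives a vector $\mathbf y\in\mathbb R^2$ for each bucket. Cell $i$ receives a *vote* if the vector of its bucket has $|\mathbf y|\ge1/2$ and lies within $2\epsilon$ of the line $\mathbb R\mathbf e_i$. Report the midpoints of the cells with at least $Q/2$ votes. This uses $2nQ\lesssim B$ measurements.

An occupied cell receives a vote if no other spike shares its bucket and both clutter terms are at most $\epsilon$ in size. By Equation 4, this has probability at least $1-k/n-2\psi(r)(1/n+1/M)\ge0.9$.

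For an unoccupied cell $i$, let $\mathbf y'$ be $\mathbf y$ without the contribution of that cell. Then $\mathbf y'$ is independent of $\mathbf e_i$, and $|\mathbf y-\mathbf y'|\le\epsilon$ except with probability $2\epsilon$. Outside that event, a vote requires that $|\mathbf y'|\ge1/4$ and that $\mathbf y'$ lie within $3\epsilon$ of $\mathbb R\mathbf e_i$. This has probability at most $\frac2\pi\arcsin(12\epsilon)\le12\epsilon$.

The total failure probability is therefore at most

$$ke^{-0.32Q}+M\,2^Q(14\epsilon)^{Q/2}\le ke^{-0.32Q}+Me^{-rQ/4}\le\eta.\qquad\square$$

## 5 Conclusion

The profile of the clutter determines both the minimax cost of locating targets and the value of adaptivity. For the standard laws in Section 2, knowing the law exactly improves on our adaptive strategy by at most a constant factor when $k=O(1)$ or $\lambda\ge k\ln\ln N$.

Some hypothesis on the law is necessary in Theorem 3. If the clutter is a Poisson process with unit jumps and the amplitudes equal $1$, rationally independent weights reveal the count in every cell. Two measurements on a fine enough grid then suffice, however large $\lambda$ is.

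We have not closed the gap between $T$ and $kT$ when $k$ is large and $A<kT$, nor treated $\lambda<k$ or $\lambda>N$. Our strategies use real weights rather than indicators, and their constants have not been optimized.

## A Proof of Theorem 3

The Gaussian arguments of [3], [4] average the Kullback–Leibler divergence of one measurement over the position of a spike. In general clutter this average can be infinite, because a beam may happen to contain almost no clutter. We first condition such events away. We then bound the remaining divergence by letting a scatterer imitate the spike.

Put $\Gamma=\ln(N/\eta)\ge L$, and for $h\ge1$ let

$$w_h=\sup_{0<r\le h}\frac r{\psi(r)}.$$

By Equation 2, restricting this supremum to $r\ge1$ changes it by a factor of at most $e^2$. The definitions of $A$ and $B$ then give

$$\psi(h)\ge h/w_h,\qquad L/w_L\gtrsim A,\qquad\Gamma/w_{\Gamma/L}\gtrsim B.\tag{6}$$

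### A.1 What One Measurement Can Reveal

**Lemma 5.** *Let $a\ge0$ be a test function, and let $V$ be as in Equation 3. For $u,b>0$ and $h\ge1$, with all integrals taken over $\{a>0\}$:*

*(i) $\displaystyle\mathbb E\,e^{-V/u^2}\le\exp\Big(-\frac14\int\Psi\big(u/a(x)\big)\,dx\Big)$;*

*(ii) $\displaystyle\int\mathbb E\,\frac{a(x)^2}{V+b^2a(x)^2}\,dx\le\frac1{b^2\Phi(b)}$;*

*(iii) $\displaystyle\int\mathbb E\min\Big(h,\ \ln_+\frac{a(x)}{\sqrt V}\Big)dx\le4e\,w_h$.*

*Proof:* Part (i) follows from the Laplace functional of the Poisson process, the inequality $1-e^{-z}\ge\frac12\min(1,z)$, and $\Phi\ge\Psi/2$.

For (ii), divide Equation 3 by $V$ on $\{V>0\}$ and take expectations. The Mecke formula [16] gives

$$1\ge\int\mathbb E\Big[\frac{\sigma^2a(x)^2}V+\int\frac{a(x)^2v}{V+a(x)^2v}\,\mu(dv)\Big]dx,$$

where the first term is absent if $\sigma=0$. The bracket is at least $\big(\sigma^2+\int\min(v,b^2)\,d\mu\big)\,a(x)^2/(V+b^2a(x)^2)$, and the first factor equals $b^2\Phi(b)$.

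For (iii), write $a=e^{-g}$ and $G(t)=\int\min(h,(t-g(x))_+)\,dx$. Then $G'(t)=|\{x:t-h<g(x)<t\}|$ almost everywhere. Since $\psi(r)\ge\min(h,r_+)/w_h$, part (i) and Markov's inequality give $\mathbb P[V<e^{-2t}]\le e\cdot e^{-G(t)/(4w_h)}$. By Fubini's theorem, the left side of (iii) equals

$$\int G'(t)\,\mathbb P[V<e^{-2t}]\,dt\le e\int G'(t)\,e^{-G(t)/(4w_h)}\,dt\le4e\,w_h.\qquad\square$$

Let $P$ be the law of the clutter term for a test function $a$, and write $P+c$ for its translate by $c$. Given thresholds $\vartheta(x)\ge0$, let $P^x$ be the law of the clutter term conditioned on $V\ge\vartheta(x)$. Set

$$p(x)=\mathbb P[V<\vartheta(x)],\qquad D(x)=\mathrm{KL}\big(P^x+a(x)\,\|\,P\big).$$

**Lemma 6.** *Suppose that either $h\ge1$ and $W=w_h+1/\lambda_0$, or $h=1$ and $W=1/\lambda$. Every test function admits thresholds for which*

$$\int_0^1\Big(\sqrt{p(x)}+\ln\frac1{1-p(x)}\Big)dx\lesssim\frac1{\psi(h)},\qquad\int_0^1D(x)\,dx\lesssim W.$$

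*Proof:* The laws $P$ and $P^x$ are symmetric. Moreover, $|a|$ is almost everywhere its decreasing rearrangement composed with a measure preserving map [17]. So we may assume that $a$ is nonnegative and nonincreasing. Where $a(x)=0$ we take $\vartheta(x)=0$.

Consider the first choice of $W$, and assume $\lambda_0>0$, as we may. If $\sigma^2\ge\lambda_0/2$, take $\vartheta=0$. Convexity gives $D(x)\le a(x)^2/(2\sigma^2\int a^2)$, which suffices. Otherwise let $b^2$ be a median of the measure $v\,\mu(dv)$ on $(0,1]$. Then

$$b^2\Phi(b)\ge\lambda_0/4,\qquad\beta:=\mu([b^2,1])\ge\lambda_0/4.$$

*The thresholds.* Fix $x>0$ with $a(x)>0$, and put

$$\alpha=a(x),\qquad\bar\alpha=a(x/2),\qquad z=x\psi(h)/16,\qquad\vartheta(x)=z\,\bar\alpha^2e^{-2h}.$$

Apply Lemma 5(i) with $u=\bar\alpha e^{-h}$, keeping only the integral over $[0,x/2]$. This gives $\mathbb Ee^{-V/u^2}\le e^{-2z}$, so $p(x)\le e^{-z}$. The first inequality of the lemma follows by integration.

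*Imitating the spike.* Let $F$ be the law of $V$. Put $\pi=\mathbb P[V<b^2\alpha^2]$ and $\mathcal M=[b^2\alpha^2,\,2\bar\alpha^2]$. A scatterer in $[0,x]\times[b^2,1]$ forces $V\ge b^2\alpha^2$, so $\pi\le e^{-\beta x}$.

Choose a subset of $[x/2,x]\times[b^2,1]$ of intensity $\gamma=\min(1,\beta x/2)$. It contains exactly one scatterer with probability at least $\gamma/e$. Independently, the rest of $V$ is below $b^2\alpha^2$ with probability at least $\pi$. When both events occur, $V\in\mathcal M$. Hence

$$F(\mathcal M)\ge\pi\gamma/e.$$

Draw $V_1$ from $F$ conditioned on $V\ge\vartheta(x)$, so that $V_1$ is stochastically at least $V$. Let $V_2=V_1$ if $V_1\ge b^2\alpha^2$. Otherwise draw $V_2$ from $F(\cdot\mid\mathcal M)$. The law $F_2$ of $V_2$ satisfies

$$\frac{dF_2}{dF}\le\frac1{1-p}+\frac\pi{F(\mathcal M)}\mathbb I_{\mathcal M},$$

where the last term is absent if $\pi=0$. Therefore

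$$\begin{aligned}\mathrm{KL}(F_2\|F)&\le\ln\frac1{1-p}+\Big(\frac{F(\mathcal M)}{1-p}+\pi\Big)\ln\Big(1+\frac{\pi(1-p)}{F(\mathcal M)}\Big)\\&\le\ln\frac1{1-p}+e^{-\beta x}\big(1+\ln(1+e/\gamma)\big).\end{aligned}$$

The integral of this bound over $x$ is $O(1/\psi(h)+1/\beta)=O(W)$.

*The divergence.* Consider the triple $(V_1,V_2,Y)$ with $Y\sim\mathcal N(\alpha,V_1)$. Compare it with the triple in which $V_2\sim F$, the conditional law of $V_1$ given $V_2$ is unchanged, and $Y\sim\mathcal N(0,V_2)$. Data processing and the chain rule give

$$D(x)\le\mathrm{KL}(F_2\|F)+\mathbb E\Big[\frac12\ln\frac{V_2}{V_1}+\frac{V_1+\alpha^2}{2V_2}-\frac12\Big].\tag{7}$$

If $V_1\ge b^2\alpha^2$, the bracket equals $\alpha^2/(2V_1)$. Otherwise it is at most $\ln(\bar\alpha/\sqrt{V_1})+b^{-2}$. Since $V_1\ge\vartheta(x)$, in both cases it is at most

$$\frac{2\alpha^2}{V_1+b^2\alpha^2}+\min\Big(h,\ \ln_+\frac{\bar\alpha}{\sqrt{V_1}}\Big)+\ln_+\frac1z.$$

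This is nonincreasing in $V_1$, so replacing $V_1$ by $V$ can only increase its mean. We now integrate over $x$. Lemma 5(ii) bounds the first term by $8/\lambda_0$. Lemma 5(iii), after the substitution $x\mapsto x/2$, bounds the second by $8ew_h$. The third contributes at most $16/\psi(h)$. This proves the first case.

Finally let $h=1$ and $W=1/\lambda$. Since $w_1\le1/\lambda$, the first case suffices if $\lambda_0\ge\lambda/4$. Otherwise $\mu((1,\infty))=\Phi(1)-\lambda_0\ge\lambda/4$. Take $\vartheta(x)=a(x)^2$, so that $p(x)\le e^{-\lambda x/4}$. Then use Equation 7 with $V_2=V_1$, and Lemma 5(ii) with $b=1$. □

### A.2 A Random Signal

Let $\Omega$ be the union of the intervals $[2i/N,(2i+1)/N)$ for $0\le i<\lfloor N/2\rfloor$. Choose $k$ of these intervals uniformly without replacement, and a uniform point in each. This gives an admissible set $S=\{x_1,\dots,x_k\}$ of unit spikes.

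Write $S_j=S\setminus\{x_j\}$. Since $N\ge4k$, the conditional density of $x_j$ given $S_j$ is at most $4$. We write $\mathbb P_S$ for the law of the experiment when the spikes are at $S$.

### A.3 Adaptive Strategies: The Cost of Clearing

For fixed $S$, the events $E_j=\{\text{the output is correct for }S_j\}$ are disjoint, and each is an error under $\mathbb P_S$. By exchangeability and Markov's inequality, with probability at least $1/2$ over $S$,

$$\mathbb P_S[E_k]\le2\eta/k=2e^{-L},\qquad\text{while}\qquad\mathbb P_{S_k}[E_k]\ge1-\eta.\tag{8}$$

Let $\theta=1/L<1/4$ and $H(a,x)=1-\int(dP)^{1-\theta}\big(d(P+a(x))\big)^\theta$. Jensen's inequality and symmetry give

$$H\le-\ln(1-H)\le(1-\theta)\,\mathrm{KL}(P^x\|P)+\theta\,\mathrm{KL}\big(P^x\|P+a(x)\big)\le\ln\frac1{1-p(x)}+\frac{D(x)}L.$$

By Lemma 6, every test function therefore satisfies

$$\int_0^1H(a,x)\,dx\lesssim\frac1{\psi(h)}+\frac WL.\tag{9}$$

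Fix $S$ satisfying Equation 8, and take expectations under $\mathbb P_{S_k}$. Let $\Lambda_t$ be the likelihood ratio of the absolutely continuous part of $\mathbb P_S$ after $t$ measurements. It is a nonnegative supermartingale. The process $X_t=\Lambda_t^\theta$ is bounded in $L^{1/\theta}$, and the conditional mean of $X_t$ given the past is $X_{t-1}(1-H(a_t,x_k))$.

Let $\tau$ be the number of measurements, and let $\tau'$ be the smaller of $\tau$ and the first time that $X_t>2$. Optional stopping gives

$$1-\mathbb EX_{\tau'}\le2\,\mathbb E\sum_{t\le\tau}H(a_t,x_k).$$

On $\{X_{\tau'}>2\}$ we have $X_{\tau'}\le2^{1-L}\Lambda_{\tau'}$. Elsewhere $\tau'=\tau$, and we apply Hölder's inequality separately on $E_k$ and on its complement. By Equation 8,

$$\mathbb EX_{\tau'}\le2^{1-L}+(2e^{-L})^\theta+\eta^{1-\theta}<0.6.$$

Thus $\mathbb E\sum_{t\le\tau}H(a_t,x_k)\ge0.2$.

Now average over $S$. Under $\mathbb P_{S_k}$ the test functions do not depend on $x_k$, whose conditional density is at most $4$. Hence $0.1\le4m\sup_a\int H(a,x)\,dx$, and Equation 9 gives

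$$m\gtrsim\min\big(\psi(h),\,L/W\big).$$

The choice $h=1$, $W=1/\lambda$ yields $m\gtrsim\lambda$. The choice $h=L$ and Equation 6 yield $m\gtrsim\min(A,\lambda_0L)$.

### A.4 Adaptive Strategies: The Cost of Resolution

As in [7], we limit what a measurement can reveal in terms of what is already known. Place one spike at a uniform $x\in[0,1)$. Truncate the strategy, or pad it with zero test functions, to exactly $m'=\lfloor4m\rfloor$ measurements. It remains correct with probability at least $0.74$. Let $\mathcal H_t$ consist of the random seed and the first $t$ pairs $(V,y)$.

Put $z_0=4$ and $z_{t+1}=2R(z_t)$, and suppose for now that $z_{m'}<\infty$. We construct decreasing events $G_t$ and probability measures $Q_t$ such that

$$\mathbb P[G_t,\ x\in dx,\ \mathcal H_t\in d\mathcal H]\le e^{z_t}\,dx\,Q_t(d\mathcal H),\qquad\mathbb P[G_t\setminus G_{t+1}]\le2e^{-z_t}.\tag{10}$$

Take $G_0$ to be the whole space and $Q_0$ the law of the seed.

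The history $\mathcal H_t$ determines the next test function $a$. Choose $\alpha\ge0$ and a set $\mathcal D$ of measure $e^{-2z_t}$ such that $|a|\ge\alpha$ on $\mathcal D$ and $|a|\le\alpha$ off it. Let $r=R(z_t)$, so that $\psi(r)=\lambda e^{4z_t}\ge e^{4z_t}$. Define

$$G_{t+1}=G_t\cap\{x\notin\mathcal D\}\cap\{V\ge\alpha^2e^{-2r}\}.$$

By induction, the first new condition removes probability at most $e^{-z_t}$. By Lemma 5(i), the second removes at most $e\cdot\exp(-e^{2z_t}/4)\le e^{-z_t}$.

On $G_{t+1}$, the new observation is Gaussian with variance $V$ and mean in $[-\alpha,\alpha]$. If $\alpha=0$, its law does not depend on $x$. Otherwise its density is at most the supremum over these means. That supremum does not depend on $x$, and its integral is $1+2\alpha/\sqrt{2\pi V}\le e^{r+1}$. Normalizing it defines $Q_{t+1}$. Since $z_t+r+1\le z_{t+1}$, this proves Equation 10.

Any output is correct only for $x$ in a set of measure at most $1/N$. Hence $0.74\le0.04+e^{z_{m'}}/N$, and so $z_{m'}\ge\ln N-1$. This conclusion also holds if $z_{m'}=\infty$. Since $R(u)\ge2u$, induction gives $z_t\le u_{2t+2}$. Therefore $T\le2m'+3$. Together with $m\gtrsim\lambda\ge1$, this gives $m\gtrsim T$.

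### A.5 Non-adaptive Strategies

Fix a seed for which the average error probabilities on the random signals $S$ and $S_k$ are both at most $2\eta$. The test functions $a_1,\dots,a_m$ are now deterministic. Let $V_t$, $\vartheta_t$, $p_t$ and $D_t$ be the corresponding objects from Lemma 6. Suppose that

$$m\le c\,\min\big(\psi(h)L,\ \Gamma/W\big)\tag{11}$$

for a small absolute constant $c$. We derive a contradiction.

By Lemma 6 and Markov's inequality, there is a set $\Omega_0\subset\Omega$ with $|\Omega_0|\ge|\Omega|/2$ on which

$$\sum_t\ln\frac1{1-p_t(x)}\le\frac L{100},\qquad\sum_tD_t(x)\le\frac\Gamma{100}.$$

Define the *obscured set*

$$U=\{x\in\Omega_0:V_t\ge\vartheta_t(x)\text{ for all }t\}.$$

It is independent of $S$, and $\gamma:=\mathbb P[x_j\in U]\ge\frac12e^{-L/100}$.

*An obscured spike is usually lost.* Let $q(S)$ be the probability under $\mathbb P_{S_j}$ that the output is correct for $S$. Such an output is wrong for $S_j$. Together with $S_j$, it confines $x_j$ to an interval of length $1/N$. Hence

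$$\mathbb E\,q(S)\le8\eta/N=8e^{-\Gamma}.$$

Conditioned on $S$ and on $x_j\in U$, the observations are independent, and their divergence from $\mathbb P_{S_j}$ is $\sum_tD_t(x_j)\le\Gamma/100$. Apply the variational formula for relative entropy [18] to $\Gamma/2$ times the indicator of a correct output. This gives

$$\frac\Gamma2\,\mathbb P[\text{correct}\mid S,\ x_j\in U]\le\frac\Gamma{100}+e^{\Gamma/2}q(S).$$

Averaging over $S$ and using $\Gamma\ge\max(L,\ln400)$, we obtain

$$\mathbb P[\text{correct},\ x_j\in U]\le\frac\gamma{50}+\frac{16}\Gamma e^{-\Gamma/2}\le\frac\gamma2.\tag{12}$$

*Some spike is obscured too often.* Let $Z=|\{j:x_j\in U\}|$. Because the intervals are sampled without replacement, $\mathbb E[Z(Z-1)\mid U]\le k^2(|U|/|\Omega|)^2$.

Omitting measurement $t$ from the definition of $U$ changes $|U|$ by at most $|\{x:V_t<\vartheta_t(x)\}|$. By the Cauchy–Schwarz inequality, the second moment of this quantity is at most $(\int\sqrt{p_t})^2$. The Efron–Stein inequality [18], Lemma 6 and $\psi(h)\ge k$ now give

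$$\mathrm{Var}\big[|U|/|\Omega|\big]\lesssim m/\psi(h)^2\le cL/k.$$

For small $c$ it follows that

$$\mathbb EZ^2\le k\gamma+k^2\gamma^2+kL/100.$$

By Equation 12, $\mathbb E[Z;\ \text{wrong}]\ge k\gamma/2$. Thus $(k\gamma/2)^2\le2\eta\,\mathbb EZ^2$, again by Cauchy–Schwarz. Since $\eta/k=e^{-L}$ and $L\ge\ln100$, this rearranges to

$$\frac18\le\eta+e^{-L}\Big(\frac1\gamma+\frac L{100\gamma^2}\Big)\le0.04,$$

a contradiction. So Equation 11 fails.

The choice $h=1$, $W=1/\lambda$ gives $m\gtrsim\lambda L$. The choice $h=\Gamma/L$ and Equation 6 give $m\gtrsim\min(B,\lambda_0\Gamma)$. This completes the proof of Theorem 3. □
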